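# EDGE STABILITY: AN EXACT THRESHOLD FOR LINEAR MODALITY TRANSPORT IN GAUSSIAN GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A predictor of a source-only modality may be carried to a target domain on the grounds that the relations of a knowledge graph look the same in both. GraphBridge builds this test into its graph filter, but its analysis takes the transport coefficient to be shared. We determine how much such a test can certify when both domains are Gaussian graphical models on one $M$-node graph, with covariance spectra in $[1-\varepsilon,1+\varepsilon]$. On every graph, a covariance discrepancy at distance $r$ from the missing modality affects its regression with weight $O(e^{-tr})$, where $\cosh t=\varepsilon^{-2}$. An explicit example attains this weight for every $r$. For a scalar modality, on graphs whose balls contain at most $Db^r$ nodes with $D$ a sufficiently large constant, this gives an exact phase transition. Suppose all variances and edge covariances agree within $\delta\le1$. The worst-case squared transport error is of order $\delta^2$ if $\varepsilon^2<2\sqrt b/(b+1)$. If the inequality is reversed, it is of order $\min\{1,M^{2\alpha}\delta^2\}$, where $\alpha=1/2-t/\log b>0$. No linear transport rule that knows the target only through these moments, to accuracy $\delta$, has a better worst-case order. Above the threshold, a noiseless spectral bridge can transport a constant-size signal with the wrong sign although every edge discrepancy vanishes polynomially in $M$.

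## 1 INTRODUCTION

When a modality is absent from a target population, a model that reconstructs it cannot be checked there directly. Confidence in the reconstruction has to come from evidence that the source and target are alike. A knowledge graph suggests an economical way to collect this evidence: compare the two populations along each known relation.

GraphBridge (Anonymous, 2027) follows this approach. Its Steps C and D compare source and target correlations edge by edge and suppress relations on which they disagree. A map from a spectral bridge to the missing modality is then fitted in the source and applied in the target. Its Theorem 4.2 bounds the transported-feature error by $C(k/n_S+k\eta_W^2/\mathrm{gap}^2)$. However, the target feature in that bound is defined using the source coefficient $\theta^\star$. The natural improvement would use the target's own coefficient and let edge stability pay for the difference. With stability tolerance $\delta$, one would hope to add only $C\delta^2$.

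We show exactly when this improvement holds for well-conditioned Gaussian models that are Markov on the graph. The influence of a relation decays exponentially with its distance from the missing modality, while the number of relations can grow exponentially. We find the best possible decay rate, and hence the point at which growth overtakes decay.

**Contributions.** First, we bound the influence of distant relations on arbitrary graphs, with a constant that depends only on the spectral interval. Second, we construct a tree of Hadamard blocks that attains this bound. Third, for a scalar modality we determine the minimax error of edgewise linear transport, up to constants, for every condition number, exponential growth rate and $\ell_p$ measure of discrepancy with $p\ge2$. At the threshold itself, our lower bound requires a polylogarithmically small tolerance. Fourth, we extend the GraphBridge transport bound to unshared coefficients and show that the added term is necessary.

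**Relation to Existing Work.** Exact variances and edge covariances determine a Gaussian graphical model (Dempster, 1972). Our question is the quantitative version of this fact. Strong convexity, as used by Rothman et al. (2008), bounds the amplification of entrywise errors by $O(\sqrt M)$ on bounded-degree graphs. Ravikumar et al. (2011) express entrywise guarantees through an inverse-Hessian norm $K_\Gamma$, which enters as a model parameter. We determine its worst-case order under our spectral and growth conditions. The polynomial method of Demko et al. (1984) gives influence $O(\varepsilon^r)$ in our problem. For large condition number $\kappa$, that is a decay length of order $\kappa$, whereas the true worst-case length is asymptotic to $\sqrt{\kappa/8}$. Section A gives further comparisons and credits.

## 2 PROBLEM SETUP

**Learning Setting.** Let $G=(V,E)$ be an undirected graph on $M$ node families. We take the anchors to be known, so each family supplies one variable in each domain. A set $\mathcal Z\subset V$ indexes the modality $Z$, which is recorded only in the source. The remaining variables $U$ are recorded in both domains.

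In domain $d\in\{S,T\}$, the vector $(U,Z)$ is centered Gaussian with covariance $\Sigma_d$ and precision $\Theta_d=\Sigma_d^{-1}$. Let $\bar E$ contain the diagonal pairs and both orientations of every edge. Let $\Pi$ set all matrix entries outside $\bar E$ to zero. For a fixed $\varepsilon\in(0,1)$, both covariances belong to

$$
\mathcal C(G)=\{\Sigma:\ (1-\varepsilon)I\preceq\Sigma\preceq(1+\varepsilon)I,\ \ \Pi(\Sigma^{-1})=\Sigma^{-1}\}.
$$

Up to a common scaling, this is any spectral interval with endpoint ratio $\kappa=(1+\varepsilon)/(1-\varepsilon)$. The graph may contain spurious edges, but it omits no conditional dependence.

The regression of $Z$ on $U$ in domain $d$ has coefficient matrix $A_d=-\Theta_{d,ZZ}^{-1}\Theta_{d,ZU}$. The *transport error* of a linear map $A$ is

$$
\mathcal E(A)=\mathbb E_T\|(A-A_T)U\|_2^2 .
$$

**Edge Stability.** The discrepancy between the domains is

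$$
\Delta=\Pi(\Sigma_S-\Sigma_T).
$$

We write $\|\Delta\|_p$ for its entrywise $\ell_p$ norm. The case $p=\infty$ checks each relation separately, while finite $p$ pools relations. If $\|\Delta\|_\infty\le\delta$, then the absolute edge correlations from which GraphBridge computes its scores agree within $O(\delta)$. Our condition also controls signs, variances and relations incident to $Z$.

**Challenges.** The regression of $Z$ depends on covariances between its neighbors, and these neighbors need not be adjacent. Such covariances are fixed by the edge moments only through a nonlinear system involving the whole graph. An upper bound must control this system for two models that need not be close. A matching example must preserve sparsity and the spectral interval while making many small discrepancies add coherently.

## 3 CONSTRUCTION: A HADAMARD TREE

The example has two stages. The first places two independent Gaussian fields on a tree. The second couples them so that their dependence is almost invisible on the edges of the graph.

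**Stage 1: Build two fields on a tree.** Fix $b>1$ and a depth $R\ge1$. Put

$$
N_\ell=2^{\lfloor\ell\log_2b\rfloor},\qquad q_\ell=N_{\ell+1}/N_\ell,\qquad
\eta_\ell=\frac{\varepsilon}{2(\ell+1)^2},\qquad \varepsilon_\ell=\varepsilon-\eta_\ell .
$$

Thus $b^\ell/2<N_\ell\le b^\ell$, and $q_\ell<2b$ is a power of two. Take a tree with root $o$ in which each node $v$ at depth $\ell<R$ has children $vc$, $1\le c\le q_\ell$.

Each node $v$ at depth $\ell\le R$ carries a *left block* and a *right block* of $2q$ graph vertices each, where $q=q_\ell$. Let $\mathsf H_q$ be the Sylvester Hadamard matrix. Define orthonormal vectors on the left block by

$$
u_{v,0}=\frac{\mathbf 1}{\sqrt{2q}},\qquad u_{v,c}=\frac1{\sqrt2}\binom{1}{-1}\otimes e_c\qquad(1\le c\le q),
$$

and on the right block by

$$
w_{v,0}=\frac{\mathbf 1}{\sqrt{2q}},\qquad w_{v,c}=\frac1{\sqrt{2q}}\binom{1}{-1}\otimes\mathsf H_q^\top e_c .
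$$

The left field has covariance $\Gamma_1=I+\Omega_1$, where

$$
\Omega_1=\sum_{\ell<R}\ \sum_{\operatorname{depth}(v)=\ell}\ \sum_{c=1}^{q_\ell}
\varepsilon_\ell\big(u_{v,c}u_{vc,0}^\top+u_{vc,0}u_{v,c}^\top\big).
$$

The right field has covariance $\Gamma_2=I+\Omega_2$, defined with $w$ in place of $u$. Two vertices on the same side are joined in $G$ whenever their tree nodes are equal or adjacent.

**Stage 2: Couple the fields.** Within each tree node, join left vertex $i$ to right vertex $j$ exactly when the sign matrix

$$
\mathsf S_q=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes\mathsf H_q
$$

has entry $+1$ at $(i,j)$. We call these the *cross edges*. Define left-by-right matrices

$$
P_\ell=N_\ell^{-1/2}\sum_{\operatorname{depth}(v)=\ell}u_{v,0}w_{v,0}^\top,\qquad
Q_\ell=N_{\ell+1}^{-1/2}\sum_{\operatorname{depth}(v)=\ell}\ \sum_{c=1}^{q_\ell}u_{v,c}w_{v,c}^\top,
$$

and let $F_\ell=P_\ell+Q_\ell$. For $x=(x_0,\dots,x_R)$, put $\Xi=\sum_\ell x_\ell F_\ell$ and

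$$
\Sigma(x)=\begin{pmatrix}\Gamma_1&\Gamma_1\Xi\Gamma_2\\
\Gamma_2\Xi^\top\Gamma_1&\Gamma_2+\Gamma_2\Xi^\top\Gamma_1\Xi\Gamma_2\end{pmatrix}. \tag{1}
$$

The source has covariance $\Sigma(x)$ and the target has covariance $\Sigma(-x)$. The missing modality is one vertex $z$ in the right block of the root.

The two domains agree on all variances and all same-side edges. We will show that their discrepancy on cross edges is $2\sum_\ell(Jx)_\ell F_\ell$, where $J$ is the tridiagonal matrix

$$
J_{\ell\ell}=1,\qquad J_{\ell,\ell+1}=J_{\ell+1,\ell}=\varepsilon_\ell^2/2. \tag{2}
$$

Choosing $Jx$ to vanish except at depth $R$ makes every other relation exactly stable. The remaining discrepancy is spread evenly over about $b^R$ edges.

## 4 THEORETICAL ANALYSIS

Theorem 4.1 gives the sharp influence of a distant relation. Theorem 4.2 turns it into a minimax rate, and Theorem 4.3 applies it to spectral bridges. Auxiliary statements are in Section C and all proofs are in Section D.

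**Notation and assumptions.** Throughout, $\Sigma_S,\Sigma_T\in\mathcal C(G)$ and

$$
t=\operatorname{arccosh}(\varepsilon^{-2}),\qquad\text{so that}\qquad e^{-t}=\frac{\varepsilon^2}{1+\sqrt{1-\varepsilon^4}} .
$$

*Shell $r$* consists of the pairs in $\bar E$ whose nearer endpoint is at distance $r$ from $\mathcal Z$. We write $\Delta_r$ for the restriction of $\Delta$ to this shell.

**Theorem 4.1 (Influence of distant relations).** *There are $c,C>0$, depending only on $\varepsilon$, such that for every graph and every set $\mathcal Z$,*

$$
\mathcal E(A_S)^{1/2}\le C\sum_{r\ge0}e^{-tr}\|\Delta_r\|_F .
$$

*For every $r\ge1$, there is an instance with $|\mathcal Z|=1$ and $\Delta=\Delta_r\ne0$ for which*

$$
\mathcal E(A_S)^{1/2}\ge c\,e^{-tr}\|\Delta_r\|_F .
$$

The upper bound needs neither a degree bound nor closeness of the two domains. It also carries no polynomial factor in $r$, which allows the next result to be sharp up to constants.

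Fix $b>1$, $D\ge1$ and $p\in[2,\infty]$. A graph has *growth $(D,b)$* if every ball of radius $r\ge0$ contains at most $Db^r$ vertices. Define

$$
\alpha=\frac12-\frac1p-\frac{t}{\log b},\qquad
\Lambda=\begin{cases}1,&\alpha<0,\\(\log M)^{1-1/p},&\alpha=0,\\ M^\alpha,&\alpha>0.\end{cases}
$$

An instance is *$\delta$-stable* if $G$ has $M$ vertices and growth $(D,b)$, $|\mathcal Z|=1$, and $\|\Delta\|_p\le\delta$. An *edgewise rule* receives $G$, $\mathcal Z$, the whole of $\Sigma_S$, and an array $m$ with $\|m-\Pi\Sigma_T\|_p\le\delta$. It returns a linear map $A$. Let $\mathcal R(M,\delta)$ be the infimum, over such rules, of the supremum of $\mathcal E(A)$ over $\delta$-stable instances and permitted arrays.

From now on, constants may depend on $(\varepsilon,b,D,p)$. Lower bounds use the following condition.

**(L)** $D\ge D_0:=16b^3/(b-1)^2$ and $M$ is sufficiently large. If $\alpha=0$, then also $\delta\le(\log M)^{-3}$.

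**Theorem 4.2 (Exact cost of edgewise transport).** *Every $\delta$-stable instance satisfies*

$$
\|\Sigma_S-\Sigma_T\|_{\rm op}^2+\mathcal E(A_S)\le C\min\{1,\Lambda^2\delta^2\}.
$$

*Under* (L),

$$
c\min\{1,\Lambda^2\delta^2\}\le\mathcal R(M,\delta)\le C\min\{1,\Lambda^2\delta^2\}.
$$

Reusing the source regression is therefore optimal in order among edgewise rules. For $p=\infty$, its error is $O(\delta^2)$ uniformly in $M$ exactly when

$$
\Big(\frac{\kappa-1}{\kappa+1}\Big)^2<\frac{2\sqrt b}{b+1}. \tag{3}
$$

For each $\kappa>1$, this fails at sufficiently large growth rates. When (3) fails, pooling restores a dimension-free bound precisely for the exponents with $1/p>1/2-t/\log b$. Table 1 evaluates the formulas.

Table 1: Decay per step and critical growth rate for $p=\infty$.

| Condition number $\kappa$ | 2 | 3 | 10 | 100 |
|---|---|---|---|---|
| Polynomial-method decay $\varepsilon$ | 0.333 | 0.500 | 0.818 | 0.980 |
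| Sharp decay $e^{-t}$ | 0.056 | 0.127 | 0.384 | 0.752 |
| Critical growth $b=e^{2t}$ | 322 | 62.0 | 6.78 | 1.77 |

We now return to spectral bridges. Let $W^\star$ and $\widehat W$ be symmetric matrices on the observed families, with $\|\widehat W-W^\star\|_{\rm op}\le\eta_W$ and $\lambda_k(W^\star)-\lambda_{k+1}(W^\star)\ge\mathrm{gap}>0$. Let $B^\star$ and $\widehat B$ contain their top $k$ orthonormal eigenvectors. Put $H^\star=B^{\star\top}U$ and $\widehat H=\widehat B^\top U$. Let $\theta_d^\star$ be the population coefficient of $Z$ on $H^\star$ in domain $d$. Let $\widehat\theta$ be the least-squares coefficient of $Z$ on $\widehat H$, computed from $n_S$ source observations independent of $\widehat W$.

**Theorem 4.3 (Bridge transport without a shared coefficient).** *Consider a $\delta$-stable instance, and let $\zeta\ge1$ and $n_S\ge C(k+\zeta)$. With probability at least $1-e^{-\zeta}$,*

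$$
\mathbb E_T\big(\widehat H^\top\widehat\theta-H^{\star\top}\theta_T^\star\big)^2
\le C\left(\frac{k+\zeta}{n_S}+\frac{k\eta_W^2}{\mathrm{gap}^2}+\min\{1,\Lambda^2\delta^2\}\right).
$$

*Under* (L), *there are a $\delta$-stable instance and a subgraph adjacency matrix $W^\star=\widehat W$, with $k=1$ and $\mathrm{gap}\ge1$, for which*

$$
\theta_S^\star=-\theta_T^\star,\qquad
\mathbb E_T\big(H^\star\theta_S^\star-H^\star\theta_T^\star\big)^2\ge c\min\{1,\Lambda^2\delta^2\}.
$$

The first two terms correspond to those of GraphBridge. The third remains with exact anchors, an exact bridge and unlimited source data. If $\alpha>0$, discrepancies of size $M^{-\alpha}$ suffice to reverse a constant-size signal.

**Corollary 4.4 (A sampled stability gate).** *Let $p=\infty$ and $\alpha\ne0$, and assume* (L). *Consider graphs of growth $(D,b)$ with $|\mathcal Z|=1$ and $\Delta_0=0$. Draw $n\ge C\log M$ observations of $U$ from each domain. Accept the pair if all empirical variances and edge covariances differ by at most $\tau=C_1\sqrt{\log M/n}$, where $C_1$ is a sufficiently large constant.*

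*For every pair, with probability at least $1-1/M$, acceptance implies $\mathcal E(A_S)\le C\min\{1,\Lambda^2\log M/n\}$. Some pair is accepted with probability at least $1-1/M$ and has $\mathcal E(A_S)\ge c\min\{1,\Lambda^2\log M/n\}$.*

This gate certifies vanishing error with $n\gg\log M$ below the threshold, but needs $n\gg M^{2\alpha}\log M$ above it.

**Corollary 4.5 (The inverse-Hessian constant).** *Let $p=\infty$, $D\ge D_0$ and $M$ be sufficiently large. Over $M$-vertex graphs of growth $(D,b)$ and $\Sigma\in\mathcal C(G)$, the supremum of*

$$
K_\Gamma=\big\|\big((\Sigma\otimes\Sigma)_{\bar E\bar E}\big)^{-1}\big\|_{\ell_\infty\to\ell_\infty}
$$

*is of order $\Lambda$. This remains true if the support of $\Sigma^{-1}$ must equal $\bar E$.*

## 5 CONCLUSION

For well-conditioned Gaussian graphical models, the worst-case value of an edge-stability test is set by the condition number and the growth rate of the graph. Below (3), the shared coefficient in the GraphBridge transport bound can be replaced by edge stability at a dimension-free cost. Above (3), the cost is a specific power of the graph size, and no edgewise linear rule avoids it. Comparing target covariances between nonadjacent neighbors of the missing modality does avoid it (Section E).

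## REFERENCES

Anonymous. GraphBridge: Graph-mediated transfer under structural modality missingness. Submission to ICLR, 2027.

R. Chen, H. Xu, and H. Zähle. Distributional stability of sparse inverse covariance matrix estimators. arXiv:2407.05110, 2024.

J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34:251–270, 1973.

S. Demko, W. F. Moss, and P. W. Smith. Decay rates for inverses of band matrices. *Mathematics of Computation*, 43:491–499, 1984.

A. P. Dempster. Covariance selection. *Biometrics*, 28:157–175, 1972.

R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra and its Applications*, 58:109–124, 1984.

Z. Meng, D. Wei, A. Wiesel, and A. O. Hero. Marginal likelihoods for distributed parameter estimation of Gaussian graphical models. *IEEE Transactions on Signal Processing*, 62, 2014.

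N. G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Annali della Scuola Normale Superiore di Pisa*, 17:189–206, 1963.

U. Naepels, P. Freulon, and V. M. Panaretos. Graphical modeling from marginal information via optimal transport. arXiv:2610.40070, 2026.

P. Ravikumar, M. J. Wainwright, G. Raskutti, and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5:935–980, 2011.

A. J. Rothman, P. J. Bickel, E. Levina, and J. Zhu. Sparse permutation invariant covariance estimation. *Electronic Journal of Statistics*, 2:494–515, 2008.

S. Shin, M. Anitescu, and V. M. Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM Journal on Optimization*, 32:1156–1183, 2022.

A. Wiesel and A. O. Hero. Distributed covariance estimation in Gaussian graphical models. *IEEE Transactions on Signal Processing*, 60:211–220, 2012.

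Y. Yu, T. Wang, and R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102:315–323, 2015.

## A RELATED WORK

**Covariance selection.** Recovering $\Sigma\in\mathcal C(G)$ from $\Pi\Sigma$ is maximum-determinant completion (Dempster, 1972; Grone et al., 1984). Our results quantify the sensitivity of this map. Chen et al. (2024) prove Lipschitz continuity of a penalized precision estimator. Naepels et al. (2026) study the sensitivity of a different rule, which couples marginals by optimal transport. We know of no published determination of the rate $t$ or the threshold (3).

**Decay of inverses.** Exponential decay of sensitivity is known for broad classes of graph-structured programs (Shin et al., 2022). Here the relevant inverse is a Schur complement of $\Theta_S\otimes\Theta_T$, a sparse matrix with condition number at most $\kappa^2$. Chebyshev approximation (Demko et al., 1984) then gives the factor $(\kappa-1)/(\kappa+1)=\varepsilon$ in Table 1.

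Our proof uses exponential conjugation, an idea due to Combes and Thomas (1973), and the standard fact that sector angles add under tensor products. The sharp rate comes from treating each factor separately and working at the exact weight where strict positivity is lost. The critical exponent $p$ is analogous to the higher-integrability exponent of Meyers (1963).

## B SCOPE AND LIMITATIONS

Our results concern reconstruction of the missing modality. They do not contradict the GraphBridge theorems, and they do not lower-bound the risk of a predictor refitted on target labels.

With anchors fixed and linear transport, Steps C–F of the implemented GraphBridge pipeline learn from the target only through edge correlations. Our minimax bound allows any use of edge moments, but treats their errors as worst-case. For sampling errors we analyze only the gate in Corollary 4.4. Rules that use target labels or nonedge moments are outside the lower bound.

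The upper bounds assume stability of the moments incident to $Z$, which cannot be tested in the target. In our examples those moments agree exactly.

The threshold is exact in terms of growth rate. Graphs of maximum degree $d\ge3$ have growth $(3,d-1)$, so $\varepsilon^2<2\sqrt{d-1}/d$ suffices for a dimension-free bound on them. Our examples have degree $O(b^2)$, and we do not determine the exact threshold in terms of degree alone.

## C AUXILIARY RESULTS

Constants in Lemmas C.1, C.2 and C.4 depend only on $\varepsilon$.

**Lemma C.1 (Sector bound).** *Let $\varphi:V\to\mathbb Z$ change by at most one along each edge, and put $\Phi=\operatorname{diag}(e^{t\varphi(i)/2})$. For $\Sigma\in\mathcal C(G)$, the matrix $K=\Phi\Sigma\Phi^{-1}$ satisfies $\|K\|_{\rm op}\le C$ and*

$$
|\operatorname{Im}y^*Ky|\le\operatorname{Re}y^*Ky\qquad\text{for all }y\in\mathbb C^V .
$$

Let $\mathcal H$ be the space of real matrices supported on $\bar E$, not necessarily symmetric, with the Frobenius inner product. For $\Sigma,\Sigma'\in\mathcal C(G)$, define $\mathcal LY=\Pi(\Sigma Y\Sigma')$ on $\mathcal H$. This is a compression of $\Sigma\otimes\Sigma'$, so it is self-adjoint with spectrum in $[(1-\varepsilon)^2,(1+\varepsilon)^2]$.

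**Lemma C.2 (Decay).** *Let $f\in\mathcal H$ be supported on shell $0$, with $\|f\|_F\le1$. For every $r\ge0$, the restriction of $\mathcal L^{-1}f$ to pairs with both endpoints at distance at least $r$ from $\mathcal Z$ has Frobenius norm at most $Ce^{-tr}$.*

**Lemma C.3 (Properties of the construction).** *In Section 3:*

1. *The graph has growth $(D_0,b)$ and at most $D_0b^R$ vertices.*
2. *If $|x_\ell|/\sqrt{N_\ell}\le\eta_\ell/12$ for all $\ell$, then $\Sigma(\pm x)\in\mathcal C(G)$.*
3. *The matrix $F_\ell$ equals $1/(q_\ell\sqrt{N_\ell})$ on the $2q_\ell^2N_\ell$ cross edges at depth $\ell$, and is zero elsewhere. The restriction of $\Gamma_1\Xi\Gamma_2$ to cross edges is $\sum_\ell(Jx)_\ell F_\ell$.*
4. *The regressions $A_\pm$ of $Z$ under $\Sigma(\pm x)$ satisfy $\|A_+-A_-\|_2\ge2(1-\varepsilon)|x_0|/\sqrt{q_0}$.*

**Lemma C.4 (The tridiagonal inverse).** *Uniformly in $R$ and $0\le\ell,m\le R$,*

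$$
|(J^{-1})_{\ell m}|\le Ce^{-t|\ell-m|},\qquad (-1)^m(J^{-1})_{0m}\ge ce^{-tm}.
$$

## D PROOFS OF MAIN RESULTS

### D.1 Proof of Lemma C.1

The matrix $X=(1-\varepsilon^2)\Sigma^{-1}-I$ is supported on $\bar E$ and has operator norm at most $\varepsilon$. Write $X=X_0+X_1+X_1^\top$, where $X_h$ retains the entries with $\varphi(i)-\varphi(j)=h$.

For a complex unit vector $v$, put $a=v^*X_0v\in\mathbb R$ and $\beta=v^*X_1v$. Conjugation by the unitary matrix $\operatorname{diag}(e^{\mathrm i\omega\varphi(i)})$ shows that $|a+2\operatorname{Re}(e^{\mathrm i\omega}\beta)|\le\varepsilon$ for every real $\omega$. Hence

$$
|a|+2|\beta|\le\varepsilon .
$$

Now set

$$
\xi=(1-\varepsilon^2)v^*K^{-1}v=1+a+e^{t/2}\beta+e^{-t/2}\bar\beta .
$$

Its real part is $1+a+2\cosh(t/2)\operatorname{Re}\beta$, and its imaginary part is $2\sinh(t/2)\operatorname{Im}\beta$. Since $\cosh^2(t/2)+\sinh^2(t/2)=\cosh t$, Cauchy–Schwarz gives

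$$
\operatorname{Re}\xi-|\operatorname{Im}\xi|\ge1-|a|-2|\beta|\sqrt{\cosh t}\ge1-\varepsilon\sqrt{\cosh t}=0 .
$$

Also,

$$
\operatorname{Re}\xi\ge1-\varepsilon\cosh(t/2)=1-\sqrt{(1+\varepsilon^2)/2}>0 .
$$

The second inequality bounds the least singular value of $K^{-1}$ from below, so $\|K\|_{\rm op}\le C$. The first gives the sector bound, because $y^*Ky=\overline{v^*K^{-1}v}$ when $y=K^{-1}v$. □

### D.2 Proof of Lemma C.2

Fix $r$ and take $\varphi(i)=\min\{r,\operatorname{dist}(i,\mathcal Z)\}$. Let $K,K'$ be the matrices of Lemma C.1 for $\Sigma,\Sigma'$. On $\mathcal H$, define

$$
\mathcal WY=\Phi Y\Phi,\qquad \mathcal K=\mathcal W\mathcal L\mathcal W^{-1}.
$$

Since $\mathcal W$ multiplies entrywise, it commutes with $\Pi$. Thus $\mathcal KY=\Pi(KYK'^\top)$, so $\mathcal K$ is a compression of $K\otimes K'$ and $\|\mathcal K\|\le C$.

Split $K=K_s+K_a$ into symmetric and antisymmetric parts, and do the same for $K'$. Lemma C.1 says that $K_s\pm\mathrm iK_a$ and $K_s'\pm\mathrm iK_a'$ are positive semidefinite. The symmetric part of $K\otimes K'$ is

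$$
K_s\otimes K_s'+K_a\otimes K_a'
=\tfrac12(K_s+\mathrm iK_a)\otimes(K_s'-\mathrm iK_a')+\tfrac12(K_s-\mathrm iK_a)\otimes(K_s'+\mathrm iK_a').
$$

Both terms are positive semidefinite. Therefore $\mathcal P=\mathcal K+\mathcal K^*\succeq0$.

Let $g=\mathcal L^{-1}f$ and $Y=\mathcal Wg$. On shell $0$, the multiplier $\mathcal W$ is at most $e^{t/2}$. Consequently

$$
\|\mathcal KY\|_F=\|\mathcal Wf\|_F\le C,\qquad
\langle\mathcal PY,Y\rangle=2\langle\mathcal W^2f,g\rangle\le C .
$$

Positivity gives $\|\mathcal PY\|_F^2\le\|\mathcal P\|\langle\mathcal PY,Y\rangle\le C$, and so $\|\mathcal K^*Y\|_F\le C$. But $\mathcal K^*Y=\mathcal W^{-1}\mathcal L\mathcal W^2g$. It follows that

$$
\|\mathcal W^2g\|_F\le\|\mathcal L^{-1}\|\,\|\mathcal W\|\,\|\mathcal K^*Y\|_F\le Ce^{tr}.
$$

On the pairs in the statement, $\mathcal W^2$ is multiplication by $e^{2tr}$. Dividing by this factor proves the claim. □

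### D.3 Proof of Lemma C.3

**Part 1.** A tree node has at most $2b^j$ descendants $j$ levels below it. A shortest path first goes up and then down, so a tree ball of radius $r$ has at most

$$
\sum_{i=0}^r\sum_{j=0}^{r-i}2b^j\le\frac{2b^{r+2}}{(b-1)^2}
$$

nodes. Each carries at most $8b$ vertices, and graph edges join only equal or adjacent tree nodes. This gives the growth bound. The tree ball of radius $R$ about the root gives the vertex count.

**Part 2.** Block inversion of (1) gives

$$
\Theta(x):=\Sigma(x)^{-1}=\begin{pmatrix}\Gamma_1^{-1}+\Xi\Gamma_2\Xi^\top&-\Xi\\-\Xi^\top&\Gamma_2^{-1}\end{pmatrix}. \tag{4}
$$

The planes $\operatorname{span}(u_{v,c},u_{vc,0})$ are mutually orthogonal. The matrix $\Gamma_1$ acts on each as $\begin{pmatrix}1&\varepsilon_\ell\\\varepsilon_\ell&1\end{pmatrix}$ and as the identity on their complement. The same holds for $\Gamma_2$ with the vectors $w$. Thus $\Gamma_j$ and $\Gamma_j^{-1}$ connect only equal or adjacent tree nodes. Since $\Xi$ is block diagonal over tree nodes, this is also true of $\Xi\Gamma_2\Xi^\top$. By Part 3 below, $\Xi$ is supported on cross edges. Hence (4) is supported on $\bar E$.

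Let $\Upsilon$ be the diagonal matrix with entry $\eta_\ell$ at vertices of depth $\ell$. The same orthogonal decomposition, together with $\varepsilon_\ell\le\varepsilon_{\ell+1}$, gives

$$
(1-\varepsilon)I+\Upsilon\preceq\Sigma(0)\preceq(1+\varepsilon)I-\Upsilon .
$$

Inverting and bounding the diagonal entries yields

$$
\frac{I}{1+\varepsilon}+\frac\Upsilon4\preceq\Theta(0)\preceq\frac{I}{1-\varepsilon}-\frac\Upsilon4. \tag{5}
$$

A block of $\Xi$ at depth $\ell$ has operator norm $h_\ell=|x_\ell|/\sqrt{N_\ell}$. Moreover, $0\preceq\Xi\Gamma_2\Xi^\top\preceq2\Xi\Xi^\top$. Since $h_\ell+2h_\ell^2\le\eta_\ell/4$, we obtain

$$
-\Upsilon/4\preceq\Theta(\pm x)-\Theta(0)\preceq\Upsilon/4 .
$$

Combining this with (5) proves Part 2.

**Part 3.** At each tree node of depth $\ell$, the blocks of $P_\ell$ and $Q_\ell$ are

$$
\frac{\mathbf 1\mathbf 1^\top}{2q_\ell\sqrt{N_\ell}}\qquad\text{and}\qquad\frac{\mathsf S_{q_\ell}}{2q_\ell\sqrt{N_\ell}} .
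$$

Half the entries in each column of $\mathsf S_{q_\ell}$ are positive. This proves the description of $F_\ell$. It also shows that $P_\ell$ and $Q_\ell$ both restrict to $F_\ell/2$ on cross edges.

Expand

$$
\Gamma_1\Xi\Gamma_2=\Xi+\Omega_1\Xi+\Xi\Omega_2+\Omega_1\Xi\Omega_2 .
$$

The middle two terms connect distinct tree nodes, so they vanish on cross edges. For $\ell<R$, the definitions give

$$
\Omega_1Q_\ell\Omega_2=\varepsilon_\ell^2P_{\ell+1},\qquad
\Omega_1P_{\ell+1}\Omega_2=\varepsilon_\ell^2Q_\ell,
$$

while $\Omega_1P_0=\Omega_1Q_R=0$. The coefficient of $F_\ell$ in the restriction is therefore

$$
x_\ell+\tfrac12\varepsilon_{\ell-1}^2x_{\ell-1}+\tfrac12\varepsilon_\ell^2x_{\ell+1}=(Jx)_\ell,
$$

with out-of-range terms omitted.

**Part 4.** By (4), changing $x$ to $-x$ negates the left part of row $z$ of the precision and preserves the rest of that row. Hence

$$
\|A_+-A_-\|_2=\frac{2\|\Xi e_z\|_2}{(\Gamma_2^{-1})_{zz}}\ge\frac{2(1-\varepsilon)|x_0|}{\sqrt{q_0}}. \qquad\square
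$$

### D.4 Proof of Lemma C.4

Put $a_\ell=\varepsilon_\ell^2/2$, $a=\varepsilon^2/2$ and $\lambda=e^{-t}$. Then $a(\lambda+\lambda^{-1})=1$.

Since $\|J-I\|_{\rm op}\le\varepsilon^2<1$, the Neumann series converges. It expresses $(-1)^{\ell+m}(J^{-1})_{\ell m}$ as the total weight of walks from $\ell$ to $m$ on $\{0,\dots,R\}$, where edge $\{j,j+1\}$ has weight $a_j$. This is at most the corresponding sum on $\mathbb Z$ with all weights $a$, which equals $\lambda^{|\ell-m|}/\sqrt{1-\varepsilon^4}$. The upper bound follows.

For the lower bound, let $y_m=(-1)^m(J^{-1})_{0m}>0$, and note that $y_0\ge1$. The ratios $\rho_m=y_m/y_{m-1}$ satisfy

$$
\rho_m=\frac{a_{m-1}}{1-a_m\rho_{m+1}}\quad(1\le m\le R),\qquad \rho_{R+1}=0 .
$$

The increasing map $\rho\mapsto a/(1-a\rho)$ fixes $\lambda$ and has derivative at most $\lambda^2$ on $[0,\lambda]$. Backward induction gives $a_0\le\rho_m\le\lambda$. Since $0\le a-a_m\le\eta_m$ and all denominators are at least $1/2$,

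$$
\lambda-\rho_m\le\lambda^2(\lambda-\rho_{m+1})+C\eta_{m-1}.
$$

Summing, and using $\sum_m\eta_m<\infty$ and $\lambda<1$, gives $\sum_{m=1}^R(\lambda-\rho_m)\le C$. Therefore

$$
\sum_{m=1}^R\log\frac{\lambda}{\rho_m}\le\sum_{m=1}^R\frac{\lambda-\rho_m}{a_0}\le C .
$$

Every summand is nonnegative, so $y_m=y_0\rho_1\cdots\rho_m\ge c\lambda^m$. □

### D.5 Proof of Theorem 4.1

Use $\mathcal L$ with $(\Sigma,\Sigma')=(\Sigma_S,\Sigma_T)$. The identity $\Sigma_S-\Sigma_T=\Sigma_S(\Theta_T-\Theta_S)\Sigma_T$ gives the exact equation

$$
\Delta=\mathcal L(\Theta_T-\Theta_S).
$$

For $f$ as in Lemma C.2, we thus have $\langle f,\Theta_T-\Theta_S\rangle=\langle\mathcal L^{-1}f,\Delta\rangle$. Letting $r\to\infty$ in that lemma shows that $\mathcal L^{-1}f$ vanishes on components that do not meet $\mathcal Z$. Applying Cauchy–Schwarz on each shell and maximizing over $f$ gives

$$
\|(\Theta_S-\Theta_T)_{\mathcal Z,\cdot}\|_F\le C\sum_{r\ge0}e^{-tr}\|\Delta_r\|_F. \tag{6}
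$$

Next,

$$
A_S-A_T=-\Theta_{S,ZZ}^{-1}\big[(\Theta_S-\Theta_T)_{ZU}+(\Theta_S-\Theta_T)_{ZZ}A_T\big].
$$

Both $\Theta_{S,ZZ}^{-1}$ and $A_T$ have bounded operator norm, and $\mathcal E(A_S)\le2\|A_S-A_T\|_F^2$. This proves the upper bound.

For the converse, take the construction with $b=2$, $R=r$ and $x=sJ^{-1}e_R$. Choose $s>0$ small enough for Lemma C.3(2). By Lemma C.3(3), $\Delta$ is supported on the cross edges at depth $r$, and $\|\Delta\|_F=4s$. These edges lie in shell $r$: their right endpoints are at distance $r$ from $z$, and no vertex of depth $r$ is closer. Lemma C.4 gives $|x_0|\ge cse^{-tr}$. Lemma C.3(4) and $\mathcal E(A_S)\ge(1-\varepsilon)\|A_S-A_T\|_2^2$ finish the proof. □

### D.6 Proof of Theorem 4.2

**Upper bound.** Degrees are at most $Db$. Shell $r$ about any single vertex therefore has at most $C\min\{b^r,M\}$ pairs. With $1/p+1/p'=1$, two applications of Hölder's inequality give

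$$
\sum_re^{-tr}\|\Delta_r\|_F
\le C\Big(\sum_r\big[e^{-tr}\min\{b^r,M\}^{1/2-1/p}\big]^{p'}\Big)^{1/p'}\|\Delta\|_p
\le C\Lambda\|\Delta\|_p. \tag{7}
$$

For the last step, the bracket equals $b^{\alpha r}$ when $r\le\log_bM$ and decreases geometrically afterwards. Theorem 4.1 now gives $\mathcal E(A_S)\le C\Lambda^2\delta^2$.

Applying (6) and (7) about each vertex bounds the Euclidean norm of every row of $\Theta_S-\Theta_T$ by $C\Lambda\delta$. This symmetric matrix has boundedly many nonzero entries per row, so its operator norm is at most $C\Lambda\delta$. Multiplying by $\Sigma_S$ and $\Sigma_T$ gives the same bound for $\Sigma_S-\Sigma_T$. Both quantities in the theorem are also bounded by a constant, because the spectra are bounded and $Z$ is scalar. Returning $A_S$ is an edgewise rule, so the upper bound on $\mathcal R$ follows.

**Lower bound.** Put $s=c_0\min\{1,\Lambda\delta\}$, with $c_0>0$ to be chosen. Take $R=1$ if $\alpha<0$, and $R=\lfloor\log_b(M/D_0)\rfloor$ otherwise. Add isolated vertices of unit variance to reach $M$ vertices. Let $x=J^{-1}f$, where

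$$
f_\ell=\begin{cases}(-1)^Rse^{tR}\,\mathbf 1\{\ell=R\},&\alpha\ne0,\\
(-1)^\ell sR^{-1}e^{t\ell}\,\mathbf 1\{\ell\ge1\},&\alpha=0.\end{cases}
$$

Lemma C.4 and the inequality $e^{-t|\ell-m|}e^{tm}\le e^{t\ell}$ give

$$
x_0\ge cs,\qquad |x_\ell|\le Cse^{t\ell}. \tag{8}
$$

We have $e^{t\ell}N_\ell^{1/p-1/2}\le Cb^{-\alpha\ell}$. Lemma C.3(3) therefore gives, in each of the three cases,

$$
\big\|\Pi\big(\Sigma(x)-\Sigma(-x)\big)\big\|_p\le C\big\|\big(f_\ell N_\ell^{1/p-1/2}\big)_\ell\big\|_p\le Cs/\Lambda. \tag{9}
$$

This is at most $\delta$ if $c_0$ is small.

We next check the condition in Lemma C.3(2). By (8), $|x_\ell|/\sqrt{N_\ell}\le Cs(e^t/\sqrt b)^\ell$.

- If $\alpha>0$, then $e^t<\sqrt b$, so this is at most $C's/(\ell+1)^2$.
- If $\alpha<0$, the same bound holds because $R=1$.
- If $\alpha=0$, then $e^t\le\sqrt b$, and (L) gives $s\le c_0(\log M)^{-2}\le Cc_0/(R+1)^2$.

A sufficiently small $c_0$ thus ensures $\Sigma(\pm x)\in\mathcal C(G)$.

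Consider the two instances with source $\Sigma(x)$ and target $\Sigma(x)$ or $\Sigma(-x)$. Both are $\delta$-stable, and $m=\Pi\Sigma(x)$ is permitted in both. An edgewise rule returns the same map $A$ on them. In at least one,

$$
\mathcal E(A)\ge\frac{1-\varepsilon}{4}\|A_+-A_-\|_2^2\ge cx_0^2\ge c'\min\{1,\Lambda^2\delta^2\}. \qquad\square
$$

### D.7 Proof of Theorem 4.3

For $B$ with orthonormal columns, define

$$
\psi(B,\Sigma)=B(B^\top\Sigma_{UU}B)^{-1}B^\top\Sigma_{UZ}.
$$

This is the coefficient vector, in the coordinates of $U$, of the population regression on the bridge $B$. It is unchanged when $B$ is multiplied on the right by an orthogonal matrix. The inverted matrix has eigenvalues at least $1-\varepsilon$, so changing one factor at a time gives

$$
\|\psi(B,\Sigma)-\psi(B',\Sigma')\|_2\le C\big(\|B-B'\|_{\rm op}+\|\Sigma-\Sigma'\|_{\rm op}\big).
$$

By Yu et al. (2015, Theorem 2), some orthogonal matrix $O$ satisfies $\|\widehat B-B^\star O\|_F\le2\sqrt{2k}\,\eta_W/\mathrm{gap}$. Together with Theorem 4.2, this gives

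$$
\|\psi(\widehat B,\Sigma_S)-\psi(B^\star,\Sigma_T)\|_2^2\le C\left(\frac{k\eta_W^2}{\mathrm{gap}^2}+\min\{1,\Lambda^2\delta^2\}\right).
$$

Condition on $\widehat B$. The source regression residual is Gaussian, independent of $\widehat H$, and has variance at most $2$. Since $n_S\ge C(k+\zeta)$, the Gaussian least-singular-value bound shows that the empirical Gram matrix is at least $(1-\varepsilon)I/4$ with probability at least $1-e^{-\zeta}/2$. Given such a design, the least-squares error is centered Gaussian with covariance at most $CI/n_S$. A chi-square tail bound gives

$$
\|\widehat B\widehat\theta-\psi(\widehat B,\Sigma_S)\|_2^2\le C(k+\zeta)/n_S
$$

except with probability $e^{-\zeta}/2$. The triangle inequality and $\Sigma_T\preceq2I$ prove the upper bound.

For the converse, use the pair $\Sigma(\pm x)$ from Section D.6. Let $W^\star$ be the adjacency matrix of the clique on the root's left block, extended by zeros. Its leading eigenvector is $B^\star=u_{o,0}$, with eigengap $2q_0-1\ge1$. We have

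$$
\Gamma_1u_{o,0}=u_{o,0},\qquad \Gamma_2w_{o,0}=w_{o,0},\qquad u_{o,0}^\top\Xi=x_0w_{o,0}^\top .
$$

Thus $H^\star$ has unit variance in both domains, and

$$
\theta_S^\star=u_{o,0}^\top\Gamma_1\Xi\Gamma_2e_z=\frac{x_0}{\sqrt{2q_0}}=-\theta_T^\star .
$$

The error equals $2x_0^2/q_0$, and (8) completes the proof. □

### D.8 Proof of Corollary 4.4

Products of the Gaussian coordinates are uniformly subexponential, and the sample-size condition makes $\tau\le1$. By Bernstein's inequality and a union bound, all empirical second moments in both domains are within $\tau/4$ of their means with probability at least $1-1/M$.

On this event, acceptance and $\Delta_0=0$ imply $\|\Delta\|_\infty\le3\tau/2$, so Theorem 4.2 gives the upper bound. On the same event, every pair with $\|\Delta\|_\infty\le\tau/2$ is accepted. Take the pair $\Sigma(\pm x)$ from Section D.6 with $\delta=\tau/2$. It has $\Delta_0=0$ because $f_0=0$. Its error has the stated order by (8) and Lemma C.3(4). □

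### D.9 Proof of Corollary 4.5

With $\Sigma'=\Sigma$, the matrix of $\mathcal L$ is $(\Sigma\otimes\Sigma)_{\bar E\bar E}$. For $(i,j)\in\bar E$, apply Lemma C.2 with $\mathcal Z=\{i\}$ and $f=e_ie_j^\top$. The shell count in (7) shows that the corresponding row of $\mathcal L^{-1}$ has $\ell_1$ norm at most $C\Lambda$.

For the lower bound, take $\Sigma=\Sigma(0)$ and the vectors $x,f$ of Section D.6, with any $s>0$. Let $Y\in\mathcal H$ have left-by-right block $\Xi$ and all other entries zero. By (8), $\|Y\|_\infty\ge x_0/q_0\ge cs$. By Lemma C.3(3) and (9), $\|\mathcal LY\|_\infty\le Cs/\Lambda$. Hence $K_\Gamma\ge c\Lambda$.

Finally, (5) shows that $\Sigma(0)$ satisfies the spectral constraints strictly. An arbitrarily small perturbation of its precision makes every entry on $\bar E$ nonzero while remaining in $\mathcal C(G)$. Continuity of $K_\Gamma$ for fixed $\bar E$ gives the last assertion. □

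## E REMARKS

**Remark 1 (Avoiding the amplification).** Let $Z$ be scalar, with neighbor set $N$. The vector $A_T$ is supported on $N$, where it equals $\Sigma_{T,ZN}\Sigma_{T,NN}^{-1}$. The map $A=\Sigma_{S,ZN}\Sigma_{T,NN}^{-1}$ therefore satisfies

$$
\mathcal E(A)=\Delta_{ZN}\Sigma_{T,NN}^{-1}\Delta_{NZ}\le\frac{\|\Delta_0\|_F^2}{1-\varepsilon}
$$

on every graph. This adapts the local estimators of Wiesel and Hero (2012) and Meng et al. (2014). It uses target covariances between possibly nonadjacent neighbors of $Z$, which can be estimated from unlabeled target data. Above (3), Theorem 4.2 shows that replacing these covariances by approximate edge moments costs a power of $M$ in the worst case.
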